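\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{fullpage}
\def\bR{{\mathbb{R}}}
\def\bE{{\mathbb{E}}}
\def\bP{{\mathbb{P}}}
\def\dx{{\Delta x}}
\def\dt{{\Delta t}}
\def\eps{\varepsilon}
\def\calI{{\cal I}}
\def\calE{{\cal E}}
\def\calQ{{\cal Q}}
\def\Cov{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Two conditional moments at one time-step do not determine a Stochastic Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift and diffusion of a scalar stochastic differential equation (SDE) are often estimated
by averaging increments and squared increments of a stationary time-series over bins.
For a fixed time-step $\dt$ these estimators measure the first two conditional moments,
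and one may try to recover the equation from these two functions.
We show that this is impossible in general.
Take any two smooth non-degenerate ergodic diffusions on the line, finitely many times, and a tolerance.
For every sufficiently small $\dt$ we construct two smooth ergodic SDEs whose stationary joint laws
at these times approximate the two given ones, and whose first two conditional moments at lag $\dt$
are exactly equal at every point.
The constructed equations depend on $\dt$ and contain a fast time-scale.
It follows that for every $\dt$, no rule based on the two moments alone gives the stationary probability
of a half-line with worst-case error below $1/2$ over all smooth ergodic SDEs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Effective stochastic models in turbulence, molecular dynamics and other fields are routinely fitted to
long stationary time-series (e.g. \cite{sfp98,bnc18,clrb21}).
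The fitted model is then used to predict long-time statistics, such as the weights of metastable states
and the rates of switching between them.
A standard non-parametric method divides the line into bins of width $\dx$ and averages,
in each bin, the increments and squared increments over a time-step $\dt$.

Chen and Timofeyev \cite{ct20} studied this method with the same number $M$ of points in every bin.
Their bounds for the mean-squared error contain the terms $\sqrt{\dt}$ for the drift and $\dt$ for the diffusion,
which remain when $M\to\infty$ and $\dx\to0$.
In this paper we ask whether the error due to the time-step can be removed by further processing of the two
estimated functions. There are two measured functions and two unknown ones, so this seems plausible.
We prove that in general it cannot be done.
Two smooth ergodic equations can have exactly the same first two conditional moments at lag $\dt$,
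while their behavior at any prescribed finite set of times imitates two \emph{arbitrary} given
smooth non-degenerate ergodic diffusions.
This holds for all sufficiently small $\dt$, with equations that depend on $\dt$.

Many authors have developed corrections for a finite time-step (e.g. \cite{rk01,lade09,hf11,clrb21}).
Honisch and Friedrich \cite{hf11} fit the drift and diffusion so as to reproduce the two conditional moments,
and report that for coarse sampling a single lag works best.
Callaham et al.\ \cite{clrb21} question whether this fitting problem is well posed, and add a penalty
involving the stationary density. Our result shows that the single-lag problem can have two exact solutions.
Uniqueness is known for richer data, under suitable assumptions: for the transition operator at one lag
\cite{hst98,ghr04}, and for two moments observed during an interval of time \cite{cr17}.
In the language of parabolic equations, ours is an inverse problem with final-time data.
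Isakov \cite{is91} gave a counterexample to uniqueness for an unknown source term;
see \cite{ck26,ll26} for recent work on unknown coefficients.
Here both coefficients are unknown, and two solutions, with the prescribed initial values $x$ and $x^2$,
must be matched at once. We know of no earlier counterexample for this problem.

Two of our tools come from earlier work. Building a generator from its eigenfunctions is the basis of the spectral
methods in \cite{hst98,cv06}. Ekstr\"om, Hobson, Janson and Tysk \cite{ehjt13} solved a different fixed-time inverse
problem first for finite chains and then by approximation.
Approximation alone would destroy the equality of the moments, and we restore it by a fixed-point argument.

Section \ref{sec:setup} describes the estimators and states the main result.
Section \ref{sec:bd} collects formulas for birth-death chains.
We construct the examples for chains in section \ref{sec:chains} and for SDEs in section \ref{sec:sde},
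leaving two technical lemmas to the appendix. Section \ref{sec:conc} discusses the scope of the result.

\section{Estimation of drift and diffusion with a fixed time-step}
\label{sec:setup}

We consider the It\^o equation
\begin{equation}
\label{sde}
dX_t=A(X_t)\,dt+D(X_t)\,dW_t,\qquad X_t\in\bR .
\end{equation}
We call it \emph{admissible} if $A$ and $D$ are $C^\infty$, $D>0$, solutions do not explode,
and there is a stationary probability density.

\subsection{Limits of the estimators}

Let $M_k$ index the first $M$ sampling times $t_j=j\dt$ at which a stationary trajectory lies in the bin of width $\dx$
centered at $x_k$. The estimators of \cite{ct20} are
\[
\hat A(x_k)=\frac1{M\dt}\sum_{j\in M_k}(X_{t_j+\dt}-X_{t_j}),\qquad
\hat D^2(x_k)=\frac1{M\dt}\sum_{j\in M_k}(X_{t_j+\dt}-X_{t_j})^2 .
\]
For fixed $\dt$ they estimate the finite-time coefficients
\begin{equation}
\label{km}
A_\dt(x)=\frac1\dt\bE[X_\dt-x\mid X_0=x],\qquad
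D^2_\dt(x)=\frac1\dt\bE[(X_\dt-x)^2\mid X_0=x].
\end{equation}
Indeed, suppose that these functions are smooth and that $\bE[X_\dt^4\mid X_0=x]$ is locally bounded,
as will be true in our examples. By the strong Markov property, each estimator is an average of $M$
martingale differences plus an average of values of \eqref{km} in the bin. Hence, for $x_k$ in a bounded set,
\[
\|\hat A(x_k)-A_\dt(x_k)\|_2^2+\|\hat D^2(x_k)-D^2_\dt(x_k)\|_2^2\le C\left(\frac1M+\dx^2\right),
\]
where $C$ depends on the equation, the set and $\dt$.
Knowing \eqref{km} is equivalent to knowing $\bE[X_\dt\mid X_0=x]$ and $\bE[X_\dt^2\mid X_0=x]$.

\subsection{Main result}

\begin{theorem}
\label{main}
Let $Z^+$ and $Z^-$ be stationary solutions of any two admissible equations, or any two stationary irreducible
birth-death processes on a common finite subset of $\bR$. Fix times $t_1,\dots,t_m\ge0$ and $\eps>0$.
For every sufficiently small $\dt>0$ there are two admissible equations, depending on $\dt$,
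with stationary solutions $X^+$ and $X^-$, such that
\begin{itemize}
\item[(i)] $A^+_\dt(x)=A^-_\dt(x)$ and $(D^2_\dt)^+(x)=(D^2_\dt)^-(x)$ for all $x\in\bR$;
\item[(ii)] for each sign, the laws of $(X^\pm_{t_1},\dots,X^\pm_{t_m})$ and $(Z^\pm_{t_1},\dots,Z^\pm_{t_m})$
are within $\eps$ in the L\'evy--Prokhorov metric;
\item[(iii)] the coefficients have polynomial growth, $\inf D^\pm>0$, the generators have a spectral gap,
the functions in (i) are smooth, and $\sup_x\bE[(X^\pm_\dt)^4\mid X_0^\pm=x]<\infty$.
\end{itemize}
\end{theorem}

For instance, $Z^+$ can be an Ornstein--Uhlenbeck process and $Z^-$ a double-well model from \cite{ct20}.
They can also be two-state processes with four unrelated switching rates.
The theorem gives a sharp lower bound at every time-step.

\begin{corollary}
\label{cor}
Fix any $\dt>0$. For every real-valued map $\Theta$ defined on pairs of functions,
\[
\sup\big|\Theta(A_\dt,D^2_\dt)-\bP(X_0>0)\big|\ge\tfrac12,
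\]
where the supremum is over stationary solutions of admissible equations with the properties in (iii).
The constant map $\Theta=1/2$ attains this bound.
\end{corollary}

\begin{proof}
Take for $Z^\pm$ Ornstein--Uhlenbeck processes with unit variance and large means of opposite signs.
Theorem \ref{main} gives, at some lag, a pair satisfying (i) with $\bP(X_0^+>0)-\bP(X_0^->0)$ as close to $1$ as we wish.
A common linear change of time turns that lag into $\dt$. The map $\Theta$ takes one value on the pair.
\end{proof}

Thus a procedure whose large-sample limit depends only on the limits of $\hat A$ and $\hat D^2$
estimates this probability, in the worst case, no better than one which ignores the data.
In particular, it cannot always recover $(A,D)$.

\section{Birth-Death Chains}
\label{sec:bd}

A birth-death generator on $\{1,\dots,N\}$ has the form
$(Qf)_i=r_i(f_{i+1}-f_i)+l_i(f_{i-1}-f_i)$ with $l_1=r_N=0$.
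It is irreducible if all other rates are positive. We then write $\pi$ for its stationary law,
and $\av{\cdot}$ and $\Cov$ for the mean and covariance under $\pi$.
We use two classical facts.
First, $-Q$ has simple eigenvalues $0=\lambda_0<\lambda_1<\dots$, and the eigenvector $\phi_k$ has
exactly $k$ sign changes \cite{gk02}.
Second, all minors of $e^{tQ}$ are non-negative \cite{km59}.

By a \emph{polygon} we mean points $\gamma_i=(u_i,v_i)$, $1\le i\le N$, with $h_i=u_{i+1}-u_i>0$ and with
strictly increasing slopes $p_i=(v_{i+1}-v_i)/h_i$. For a polygon,
\begin{equation}
\label{Qgamma}
(Q\gamma)_i=r_ih_i\,(1,p_i)-l_ih_{i-1}\,(1,p_{i-1}).
\end{equation}
Conversely, let vectors $V_i=(b_i,w_i)$ be given, and put $\omega_i(p)=w_i-pb_i$.
If $\omega_1(p_1)=\omega_N(p_{N-1})=0$, then $Q\gamma=V$ holds for the rates
\begin{equation}
\label{rates}
r_1h_1=b_1,\quad l_Nh_{N-1}=-b_N,\quad
r_ih_i=\frac{\omega_i(p_{i-1})}{p_i-p_{i-1}},\quad
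l_ih_{i-1}=\frac{\omega_i(p_i)}{p_i-p_{i-1}}\quad(1<i<N).
\end{equation}
Suppose these rates are positive. The \emph{flux} $J_i=\pi_ir_ih_i=\pi_{i+1}l_{i+1}h_i$, with $J_0=J_N=0$, satisfies
\begin{equation}
\label{flux}
\frac{J_i}{J_{i-1}}=\frac{\omega_i(p_{i-1})}{\omega_i(p_i)}\quad(1<i<N),\qquad \pi_ib_i=J_i-J_{i-1}.
\end{equation}

Let $K$ equal $(-Q)^{-1}$ on vectors of mean zero and vanish on constants.
It is non-negative and self-adjoint in $L^2(\pi)$, and
\begin{equation}
\label{green0}
(Kf)_{i+1}-(Kf)_i=-\frac1{\pi_ir_i}\sum_{j\le i}\pi_j(f_j-\av f).
\end{equation}
For $t>0$ and $j\ge0$ the function $\psi_{j,t}(s)=(-1)^js^{-j-1}e^{-t/s}$ extends continuously to $s=0$, and
\begin{equation}
\label{calc}
Q^je^{tQ}(f-\av f)=K\psi_{j,t}(K)f .
\end{equation}

We now place state $i$ at the point $x_i\in\bR$ and write $x^2=(x_i^2)$.
The conditional moments of two chains at lag $T$ are described by
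\[
F_T(Q,x)=(e^{TQ}x,\;e^{TQ}x^2),\qquad
\Phi_T(Q^+,Q^-,x)=\big(F_T(Q^+,x),\,F_T(Q^-,x)\big)\in\bR^{4N}.
\]
We say that $(Q^+,Q^-,x)$ is \emph{matched at lag $T$} if $Q^\pm$ are irreducible, $x$ is strictly increasing, and
\begin{itemize}
\item[(M1)] $\Phi_T(Q^+,Q^-,x)=(\gamma,\gamma)$ for some $\gamma$;
\item[(M2)] the differential of $\Phi_T$ with respect to the rates and positions is onto at this point;
\item[(M3)] the ratios $r_2/r_1$ and $l_{N-1}/l_N$ of $Q^-$ differ from those of $Q^+$ by less than $1\%$.
\end{itemize}
Condition (M2) lets us correct small errors. Condition (M3) will be used to make the SDEs non-explosive.
The points $\gamma_i=(u_i,v_i)$ in (M1) form a polygon. Indeed, $e^{TQ^+}$ is invertible with non-negative minors,
so by the Cauchy--Binet formula all maximal minors of the matrices $(1,u)$ and $(1,u,v)$ are positive,
as are those of $(1,x)$ and $(1,x,x^2)$.

\section{Chains with Equal Conditional Moments}
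\label{sec:chains}

At a long lag the two moments depend mainly on the first two eigenvalues and eigenvectors, and on three further numbers.
We find two chains for which all of these agree in the required sense, and then correct them to get exact equality.
Finally, we use copies of this pair as the wells of a slow process.

\subsection{An example with eight states}
\label{sec:eight}

Label the states $-4,\dots,-1,1,\dots,4$ and let $\beta>0$ be small. Consider the symmetric polygon with
\[
u_{\pm j}=\pm a_j,\qquad (a_1,a_2,a_3,a_4)=\left(\tfrac19,\tfrac29,\tfrac23,1\right),\qquad v_{\pm4}=0,
\]
whose central edge has slope $s_0=0$ and whose edges to the right have slopes
$s_1=2\beta$, $s_2=\frac34+\frac\beta6$, $s_3=1$. Thus
$v_1=-\frac23-\frac{8\beta}{27}$, $v_2=-\frac23-\frac{2\beta}{27}$, $v_3=-\frac13$.
Define $Q^\pm$ by \eqref{rates} and
\begin{equation}
\label{field}
Q^\pm u=\tau-u,\qquad Q^\pm v=-\tfrac32v+\tau u-1,\qquad \tau=\pm\beta .
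\end{equation}
The two end conditions hold, and $Q^-$ is the mirror image of $Q^+$. At the states $j>0$ we have
$\omega_j(s)=-\frac32v_j-1+a_js+\tau(a_j-s)$, which gives the first four rows of Table \ref{tab}.
They show that all rates are positive.
The rates in (M3) have positive limits as $\beta\to0$ which do not depend on the sign of $\tau$.
Hence (M3) holds for small $\beta$.

For the chain $Q^+$, write $J_j$ for the flux on the edge $\{j,j+1\}$ and $J_{-j}$ for the flux on its mirror image,
and put $d_j=\pi_j-\pi_{-j}$. The remaining rows of the table follow from \eqref{flux}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $j=1$ & $j=2$ & $j=3$ & $j=4$\\
\hline\hline
$\omega_j(s_{j-1})$, $\tau=\beta$ & $5\beta/9$ & $7\beta/9$ & $\beta/36$ & \\
$\omega_j(s_j)$, $\tau=\beta$ & $7\beta/9$ & $1/6$ & $1/6$ & \\
$\omega_j(s_{j-1})$, $\tau=-\beta$ & $3\beta/9$ & $3\beta/9$ & $7\beta/36$ & \\
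$\omega_j(s_j)$, $\tau=-\beta$ & $5\beta/9$ & $1/6$ & $1/6$ & \\
\hline
$J_j$ & $5/7$ & $10\beta/3$ & $5\beta^2/9$ & \\
$J_{-j}$ & $3/5$ & $6\beta/5$ & $7\beta^2/5$ & \\
$d_j$ & $-36/35$ & $18/35$ & $16\beta/5$ & $-38\beta^2/45$\\
\hline
\end{tabular}
\caption{Each entry is correct up to a factor $1+O(\beta)$.
The last three rows are divided by the flux on the central edge.}
\label{tab}
\end{table}

The three further numbers mentioned above are
\[
S(Q,x)=\left(\av x,\ \av{x^2},\ \frac{\Cov(x^2,\phi_1)}{\Cov(x,\phi_1)}\right).
\]
By \eqref{field}, $u-\tau$ is an eigenvector with one sign change, so $\phi_1=u-\tau$ and $\lambda_1=1$.
Also $v$ plus a suitable affine function of $u$ is an eigenvector of $-Q^\pm$ with eigenvalue $3/2$.
It is convex in $u$ and so has at most two sign changes. Hence it is $\phi_2$, and $\lambda_2=3/2$.

\begin{lemma}
\label{lem:rank}
For small $\beta$ there is an odd, strictly increasing $x$ with $S(Q^+,x)=S(Q^-,x)=(0,\av{x^2},0)$,
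at which the differential of $x\mapsto(S(Q^+,x),S(Q^-,x))$ maps $\bR^8$ onto $\bR^6$.
\end{lemma}

\begin{proof}
Summation by parts in \eqref{flux} shows that $\Cov(f,u)$ is the sum over the edges of the flux times the increment of $f$.
For the chain $Q^+$ and an odd vector $x_{\pm j}=\pm\xi_j$ this gives
\[
\av x=\sum_{j=1}^4d_j\xi_j,\qquad
\Cov(x^2,u)=H(\xi):=\sum_{j=1}^3(J_j-J_{-j})(\xi_{j+1}^2-\xi_j^2).
\]
The first sum vanishes at
\[
\xi'=(1,c',c',c'),\quad c'=\frac{-d_1}{d_2+d_3+d_4}\to2,\qquad\text{and}\qquad
\xi''=(0,0,1,c''),\quad c''=-\frac{d_3}{d_4}\sim\frac{72}{19\beta}.
\]
In the units of the table, $H(\xi')\to\frac{12}{35}$ and $H(\xi'')\to-\frac{38}{45}\left(\frac{72}{19}\right)^2$.
On the segment from $\xi'$ to $\xi''$ the function $H$ is a polynomial of degree at most two which changes sign.
It therefore has a simple zero $\xi$ inside the segment, and $0<\xi_1<\xi_2<\xi_3<\xi_4$ there.
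This defines $x$.

Put $x^*_j=-x_{-j}$ and $R=\operatorname{diag}(-1,1,-1)$. For all nearby $x$, symmetry gives
$S(Q^-,x)=R\,S(Q^+,x^*)$, which proves the equality in the lemma.
It also shows that the differential sends odd vectors into the graph of $R$ and even vectors into the graph of $-R$.
These graphs are complementary in $\bR^6$.
So it suffices to show that the differential of $S(Q^+,\cdot)$ has rank three on odd vectors and on even vectors.
Since $\Cov(x^2,u)=0$, we may replace the third component of $S$ by $\Cov(x^2,u)$.

\noindent{\bf Odd vectors:}
The direction $\xi$ changes only the second component, by homogeneity.
The direction $\xi''-\xi'$ preserves the first and changes the third, because the zero is simple.
The first is a non-zero linear form. Thus the rank is three.

\noindent{\bf Even vectors:}
With $e_j=\pi_j+\pi_{-j}$, the three gradients are
$(e_j)$, $(2d_j\xi_j)$ and $(2\xi_j(a_je_j-\beta d_j))$.
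They are independent if the vectors $(1)$, $(d_j\xi_j/e_j)$ and $(a_j\xi_j)$ are.
The last of these is strictly increasing. The second has signs $(-,+,+,-)$, so it is not monotone
and is not a combination of the other two.
\end{proof}

We fix such a $\beta$ from now on.

\subsection{Exact equality for a long time-step}

\begin{proposition}
\label{prop:long}
For every sufficiently large $T$ there is a triple with eight states which is matched at lag $T$.
\end{proposition}

\begin{proof}
We use coordinates that separate the exponential scales. Write a pair $(\Gamma_1,\Gamma_2)\in\bR^8\times\bR^8$ as
\[
\Gamma_1=\mu+e^{-\ell_1T}\bar u,\qquad
\Gamma_2=\nu+\kappa(\Gamma_1-\mu)+e^{-\ell_2T}\bar v,
\]
where $\bar u_{\pm4}=\pm1$, $\bar v_{\pm4}=0$ and $\sum\bar v_j=\sum v_j$.
Such a representation is unique, and
$C_T(\Gamma_1,\Gamma_2)=(\bar u,\bar v,\ell_1,\ell_2,\mu,\nu,\kappa)$
is a diffeomorphism from an open subset of $\bR^{16}$ onto an affine space of dimension $16$.

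Let $(Q,x)$ be near one of the two points $(Q^\pm,x)$ of Lemma \ref{lem:rank}.
Let $\kappa_0$ be the third component of $S(Q,x)$. The vector
$f=x^2-\av{x^2}-\kappa_0(x-\av x)$ is orthogonal to $1$ and $\phi_1$. Hence, for some $c>0$,
\[
e^{TQ}x=\av x+e^{-\lambda_1T}\big(c_1\phi_1+O(e^{-cT})\big),\qquad
e^{TQ}f=e^{-\lambda_2T}\big(c_2\phi_2+O(e^{-cT})\big).
\]
The eigenvalues are simple, so all terms are smooth in $(Q,x)$.
After decreasing $c$, the error bounds also hold for first derivatives.
At the two base points $c_1$ has the sign of $\Cov(x,u)$ and $c_2$ has the sign of $\Cov(x^2,v)$.
Both are positive, since $x_j,u_j$ increase with $j$ and $x_j^2,v_j$ increase with $|j|$.
Reading off the coordinates, we find $\ell_k=\lambda_k+O(1/T)$, and the other coordinates converge
exponentially fast. Thus, in $C^1$ near the base points,
\[
C_T\circ F_T(Q,x)\ \longrightarrow\ \Psi(Q,x)=\big(\bar u(Q),\bar v(Q),\lambda_1(Q),\lambda_2(Q),S(Q,x)\big).
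\]
Here $\bar u(Q)$ and $\bar v(Q)$ are the elements of
$\operatorname{span}(1,\phi_1)$ and $\operatorname{span}(1,\phi_1,\phi_2)$ normalized as above.
By section \ref{sec:eight}, $\Psi$ has the same value at the two base points.

The map $Q\mapsto(\bar u,\bar v,\lambda_1,\lambda_2)$ has a smooth right inverse through each of $Q^\pm$.
To obtain it, use \eqref{rates} to solve
$Q\bar u=\lambda_1(\tau-\bar u)$, $Q\bar v=-\lambda_2\bar v+\alpha_0+\alpha_1\bar u$,
where the two end conditions determine $\alpha_0$ and $\alpha_1$.
These components of $\Psi$ do not depend on $x$. Together with Lemma \ref{lem:rank}, this shows that
$(Q^+,Q^-,x)\mapsto(\Psi(Q^+,x),\Psi(Q^-,x))$ has a surjective differential at the base triple.

Restrict this map to an affine subspace of dimension $32$ through that triple on which the differential is invertible.
By $C^1$ convergence and the inverse function theorem, for large $T$ the map $(C_T\times C_T)\circ\Phi_T$
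takes the same value at a nearby point, with surjective differential.
This gives (M1) and (M2). The point tends to the base triple as $T\to\infty$, so the other conditions persist.
\end{proof}

\subsection{Prescribing the slow dynamics}

\begin{proposition}
\label{prop:glue}
Let $Z^\pm$ be stationary irreducible birth-death processes on $\{z_1<\dots<z_n\}$, and fix $t_1,\dots,t_m$ and $\eps$.
For every sufficiently small $\dt$ there is a triple with $8n$ states, matched at lag $\dt$,
whose stationary position processes satisfy (ii) of Theorem \ref{main}.
\end{proposition}

\begin{proof}
Fix a lag $T$ and a triple $(Q^+,Q^-,x)$ from Proposition \ref{prop:long}, with stationary laws $\pi^\pm$.
Take $n$ copies, which we call blocks, and give block $k$ the positions $z_k+\zeta x$.
Choose $\zeta>0$ so small that the blocks are disjoint and $\zeta\sqrt m\max|x_j|<\eps/2$.
An affine change of positions acts on the moments of both chains by the same invertible affine map.
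Hence (M1) and (M2) hold in every block.

Let $\bar Q^\pm$ be the generator of $Z^\pm$, with rates $\bar r_k^\pm$, $\bar l_k^\pm$.
Join the last state of block $k$ and the first state of block $k+1$ by the rates
\[
\theta\,\bar r_k^\pm/\pi^\pm_4\quad\text{to the right},\qquad
\theta\,\bar l_{k+1}^\pm/\pi^\pm_{-4}\quad\text{to the left}.
\]
The map $\Phi_T$ of the joined chains is smooth in $\theta$, the positions and the rates inside the blocks.
At $\theta=0$ it has a value $(\gamma,\gamma)$, and its differential in the last two groups of variables is onto.
By the implicit function theorem, for every small $\theta>0$ we can change these variables by $O(\theta)$
so that the value is again $(\gamma,\gamma)$. The resulting triple is matched at lag $T$.
After dividing all rates by $\theta$, it is matched at lag $\dt=\theta T$.

Now let $\theta\to0$, and drop the signs. By detailed balance, the stationary mass of state $j$ in block $k$ tends to
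$\bar\pi_k\pi_j>0$, where $\bar\pi$ is the law of $Z_0$.
The denominators in \eqref{green0} tend to infinity inside the blocks, and to $\bar\pi_k\bar r_k$ on the links.
Therefore $K\to\bar K\Pi$, where $\Pi$ averages over each block with the weights $\pi_j$
and $\bar K$ is the corresponding operator for $\bar Q$.
By \eqref{calc} and polynomial approximation of $\psi_{0,t}$, the transition matrix at any time $t>0$
converges to $e^{t\bar Q}\Pi$. So the finite-dimensional laws of the block center $z_k$ converge to those of $Z$,
and (ii) follows from the choice of $\zeta$.
\end{proof}

\section{SDEs with Equal Conditional Moments}
\label{sec:sde}

\begin{proposition}
\label{prop:lift}
Let $(Q^+,Q^-,x)$ be matched at lag $\dt$, with $N\ge3$.
For all small $\delta>0$ there are two admissible equations satisfying (i) and (iii) of Theorem \ref{main}.
As $\delta\to0$, their stationary finite-dimensional laws converge to those of the two position processes.
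\end{proposition}

To prove this, we round off the polygon $\gamma$ of (M1) to a smooth convex curve,
and look for two diffusions whose conditional moments both trace this curve.

\subsection{Diffusions associated with a convex curve}

Let $I=[u_1,u_N]$, call the points $u_i$ nodes, and let $\sigma(u)$ be the distance from $u$ to the endpoints of $I$.
Let $\calI f$ be the piecewise linear interpolation of the values of $f$ at the nodes.
By (M2) there are a closed ball $B\subset\bR^{4N}$ about $0$ and a smooth family of triples, starting from the given one, with
\begin{equation}
\label{slice}
\Phi_\dt\big(Q^+(y),Q^-(y),x(y)\big)=(\gamma,\gamma)+y,\qquad y\in B .
\end{equation}
Let $\calQ$ be the compact set of all $Q^\pm(y)$. Define
\[
q_L(Q)=\frac{r_2h_2(p_2-p_1)}{r_1h_1^2},\qquad
q_R(Q)=\frac{l_{N-1}h_{N-2}(p_{N-1}-p_{N-2})}{l_Nh_{N-1}^2},
\]
and put $k_L=\frac35q_L(Q^+(0))$, $k_R=\frac35q_R(Q^+(0))$.
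For small $\delta$ choose $p_\delta\in C^\infty(I)$ with $p_\delta'>0$, $p_\delta(u_1)=p_1$ and $p_\delta(u_N)=p_{N-1}$, such that
\begin{itemize}
\item $p_\delta'=k_L$ on $[u_1,u_1+\delta]$ and $p_\delta'\le k_L$ on $[u_1,u_1+2\delta]$, and likewise with $k_R$ at $u_N$;
\item $p_\delta'=\delta$ outside the $2\delta$-neighborhoods of the nodes;
\item the integral of $p_\delta'$ over the $2\delta$-neighborhood of an interior node $u_i$ is $p_i-p_{i-1}+O(\delta)$.
\end{itemize}
The curve $\gamma_\delta(u)=\big(u,\ v_1+\int_{u_1}^up_\delta\big)$ converges uniformly to $\calI\gamma$.

For constants $\eta$ and $\Lambda$ to be chosen, let $\calE$ be the set of functions $E:I\to\bR^2$ which vanish at the nodes,
satisfy $|E|\le\eta\sigma$, and have Lipschitz constant at most $\Lambda$.
This set is convex, and compact in the uniform norm. For $Q\in\calQ$ and $E\in\calE$ put
\[
V=(b,w)=\calI(Q\gamma)+E,\qquad \omega=w-p_\delta b,\qquad
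J=\exp\int\frac{b\,p_\delta'}{\omega}\,du,\qquad \rho=\frac{Jp_\delta'}{\omega},
\]
with the constant of integration chosen so that $\int_I\rho=1$.
The following lemma, proved in Appendix \ref{apA}, justifies these definitions.
In it and in Lemma \ref{lem:semi}(a), the constants do not depend on $\delta$, $Q$, $E$ or $\Lambda$.

\begin{lemma}
\label{lem:bounds}
If $B$ and $\eta$ are small enough, there is $0<\sigma_0<\frac12\min h_i$ such that for all small $\delta$:
\begin{itemize}
\item[(a)] $c\sigma\le\omega\le C\sigma$ on $I$. Where $\sigma\le\sigma_0$, the drift $b$ points into $I$ and $|b|\ge c$.
\item[(b)] $\rho$ can be normalized, and then $c\min(1,\sigma/\delta)^{5/3}\le J\le C\min(1,\sigma/\delta)^{4/3}$.
\item[(c)] The mass of $\rho$ outside the $2\delta$-neighborhoods of the nodes is at most $C\delta\log(1/\delta)$,
and $\int\sigma^{-1}\rho\le C/\delta$.
\end{itemize}
\end{lemma}

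Let $U$ be the diffusion in the interior of $I$ with generator
\[
Lf=\frac\omega{p_\delta'}f''+bf'=\frac1\rho(Jf')'.
\]
Its coefficients are locally Lipschitz. Its scale density $1/J$ is not integrable at either endpoint.
Hence $U$ never reaches the endpoints and is reversible with stationary density $\rho$ \cite{im65}.
By construction $L\gamma_\delta=V$. Since $J$ vanishes at both endpoints,
\begin{equation}
\label{curve}
J\gamma_\delta'(u)=\int_{u_1}^uV\rho,\qquad \av V=0,
\end{equation}
where means now refer to $\rho$. Let $P_t$ be the semigroup of $U$ in $L^2(\rho)$, and define $K$ by
\begin{equation}
\label{green}
(Kf)'(u)=-\frac1{J(u)}\int_{u_1}^u(f-\av f)\rho,\qquad \av{Kf}=0 .
\end{equation}
For $\delta=0$ we let $\rho$ be the law with masses $\pi_i$ at the nodes, and put $J=J_i$ on the $i$-th edge.
Then \eqref{green} is the linear interpolation of \eqref{green0}, and we read $L^jP_tf$ as $\calI(Q^je^{tQ}f)$.
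The next lemma is proved in Appendix \ref{apB}.

\begin{lemma}
\label{lem:semi}
Let $t>0$ and $j\ge0$.
\begin{itemize}
\item[(a)] $K$ is the bounded inverse of $-L$ on functions of mean zero, and $|(Kf)'|\le C\|f\|_\infty$.
For $f\in L^2(\rho)$, the function $L^jP_tf$ has a version on $I$ with $C^{1/6}$ H\"older norm at most $C_{j,t}\|f\|_{L^2(\rho)}$.
For $j=0$ this version equals $\bE[f(U_t)\mid U_0=u]$ at every interior point.
\item[(b)] Let $Q_n\to Q$ in $\calQ$ and $E_n\in\calE$. Suppose that either $\delta_n\to0$, or $\delta$ is fixed and $E_n\to E$ uniformly.
Then $\rho_n\to\rho$ weakly. If $f_n\to f$ in $C(I)$, then $K_nf_n\to Kf$ and $L_n^jP_{n,t}f_n\to L^jP_tf$ uniformly.
\end{itemize}
\end{lemma}

It remains to map $I$ to the line. Fix smooth non-decreasing functions $\chi_i$ which pass from $0$ to $1$ within the middle third
of $[u_i,u_{i+1}]$. With $x=x(y)$, put
\[
\hat g=x_1+\sum_{i<N}(x_{i+1}-x_i)\chi_i,\qquad
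g=\hat g+\delta\left[(u_N-u)^{-1/4}-(u-u_1)^{-1/4}\right],\qquad G=(g,g^2).
\]
Then $g$ is an increasing diffeomorphism from the interior of $I$ onto $\bR$, and $\hat g(u_i)=x_i$.
By Lemma \ref{lem:bounds}(c),
\begin{equation}
\label{tail}
\int|g-\hat g|^4\rho\le C\delta^3,\qquad\text{so}\qquad \|G-(\hat g,\hat g^2)\|_{L^2(\rho)}\le C\delta^{3/4}.
\end{equation}

\subsection{Matching the moments}

Given $(y,E^+,E^-)\in B\times\calE\times\calE$, form the two diffusions with data $(Q^\pm(y),E^\pm)$.
They share the functions $g$ and $G$. Put
\[
\Gamma^\pm=P^\pm_\dt G,\qquad \tilde V^\pm=L^\pm\Gamma^\pm .
\]
Our goal is $\Gamma^+=\Gamma^-=\gamma_\delta$. Consider the map $(y,E^+,E^-)\mapsto(\tilde y,\tilde E^+,\tilde E^-)$ given by
\begin{equation}
\label{map}
\tilde y=y-\big(\Gamma^\pm(u_i)-\gamma_\delta(u_i)\big)_{\pm,\,i},\qquad
\tilde E^\pm=\tilde V^\pm-\calI\tilde V^\pm .
\end{equation}
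We omit the signs below.

\medskip\noindent{\bf Step 1: The map preserves $B\times\calE\times\calE$ for small $\delta$.}
Clearly $\tilde E$ vanishes at the nodes. Since $\tilde V=-K(L^2P_\dt G)$, Lemma \ref{lem:semi}(a) and \eqref{tail}
bound the Lipschitz constant of $\tilde V$ by a number $C_1$ independent of $\Lambda$.
We choose $\Lambda=2C_1$, which gives the Lipschitz bound for $\tilde E$.

Next, use \eqref{tail}, Lemma \ref{lem:semi} and the compactness of $B$. As $\delta\to0$, uniformly in $(y,E^+,E^-)$ and on $I$,
\[
\Gamma=\calI F_\dt(Q(y),x(y))+o(1),\qquad \tilde V=\calI\big(Q(y)F_\dt(Q(y),x(y))\big)+o(1).
\]
By \eqref{slice}, $\tilde y=o(1)$. Also $\|\tilde E\|_\infty=o(1)$, which gives $|\tilde E|\le\eta\sigma$ where $\sigma\ge\sigma_0$.

For $u_1<u\le u_1+\sigma_0$, formulas \eqref{green} and \eqref{curve} give
\[
\tilde V'(u)=\int_{u_1}^u(L\tilde V)\,\rho\ \Big/\int_{u_1}^ub\,\rho .
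\]
The interval $[u_1,u_1+\delta]$ has mass at least $J(u_1+\delta)/\max|b|\ge c$.
By Lemma \ref{lem:bounds}(c), the normalized restriction of $\rho$ to $[u_1,u]$ therefore has mass $1-o(1)$ within $2\delta$ of $u_1$,
uniformly in $u$. The function $L\tilde V$ is uniformly H\"older, and $b=b(u_1)+O(\sigma)$.
Hence $\tilde V'=L\tilde V(u_1)/b(u_1)+o(1)$ uniformly on this interval.
So $\tilde E'$ is a constant vector plus $o(1)$ there. The constant is $o(1)$, because
$\tilde E(u_1)=0$ and $\tilde E(u_1+\sigma_0)=o(1)$. Thus $|\tilde E|\le\eta\sigma$ near $u_1$, and in the same way near $u_N$.

\medskip\noindent{\bf Step 2: There is a fixed point.}
For fixed $\delta$ we have $\rho\le C_\delta\sigma^{1/3}$ and $|G|^2\le C/\sigma$.
So truncations of $G$, which are continuous on $I$, approximate $G$ in $L^2(\rho)$ uniformly in $(y,E^+,E^-)$.
By Lemma \ref{lem:semi} the map \eqref{map} is continuous, and Schauder's theorem gives a fixed point.
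By Step 1, its component $y$ tends to $0$ with $\delta$.

\medskip\noindent{\bf Step 3: At a fixed point, $\Gamma=\gamma_\delta$ on $I$.}
The first equation in \eqref{map} says that $\Gamma=\gamma_\delta$ at the nodes.
The second says that $f=\tilde V-V=\calI\tilde V-\calI(Q\gamma)$ is piecewise linear.
By \eqref{curve}, $\av f=0$ and $\Gamma-\gamma_\delta=-Kf+\text{const}$.
Hence $Kf$ takes the same value at all nodes.

For small $\delta$ this forces $f=0$. Otherwise, normalize $\|f\|_\infty=1$ along a sequence $\delta_n\to0$ and pass to a
convergent subsequence, which is possible because piecewise linear functions form a finite-dimensional space.
By Lemma \ref{lem:semi}(b), the limit is a non-zero vector of mean zero for a chain $Q$, with $Kf$ constant.
This contradicts $f=-QKf$. Therefore
\begin{equation}
\label{equal}
P^+_\dt G=P^-_\dt G=\gamma_\delta,\qquad V=LP_\dt G .
\end{equation}

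\medskip\noindent{\bf Step 4: Smoothness.}
All functions $L^j\Gamma$ are continuous. Suppose they are all $C^k$ in the interior of $I$.
Then so is $V=L\Gamma$, and so are $J$ and $\rho$. The identity
$(L^j\Gamma)'=J^{-1}\int_{u_1}^u(L^{j+1}\Gamma)\rho$ shows that they are all $C^{k+1}$.
Hence $V$ is smooth.

\medskip\noindent{\bf Step 5: The equations on the line.}
The processes $X^\pm=g(U^\pm)$ solve admissible equations with
\[
A\circ g=Lg,\qquad D^2\circ g=2\,\omega\,(g')^2/p_\delta' .
\]
By \eqref{equal}, both satisfy
$\bE[(X_\dt,X_\dt^2)\mid X_0=x]=\gamma_\delta(g^{-1}(x))$ for every $x\in\bR$.
This proves (i), with smooth functions.

Near the endpoints $|g|\asymp\sigma^{-1/4}$ and $\omega/p_\delta'\asymp\sigma$.
So $D^2\asymp x^6$ and $A=O(|x|^5)$ for large $|x|$.
There is a spectral gap because $K$ is bounded.
The operator $P_{\dt/2}$ is bounded from $L^2$ to $L^\infty$, and by symmetry from $L^1$ to $L^2$.
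Since $g^4\in L^1(\rho)$, the function $P_\dt g^4$ is bounded. This proves (iii).

Finally, consider the stationary expectation of a product $\prod_kf_k(X_{t_k})$ with bounded Lipschitz $f_k$.
By \eqref{tail}, replacing $g$ by $\hat g$ changes it by $o(1)$.
The Markov property and repeated use of Lemma \ref{lem:semi}(b), with $y\to0$, show that it converges to the
corresponding expectation for the chain. This completes the proof of Proposition \ref{prop:lift}. \qed

\subsection{Proof of Theorem \ref{main}}

For birth-death processes $Z^\pm$, apply Proposition \ref{prop:glue} with tolerance $\eps/2$,
and then Proposition \ref{prop:lift} with $\delta$ small.

For admissible equations it remains to approximate $Z^\pm$ by stationary birth-death processes on a common set.
In its natural scale, each $Z=Z^\pm$ is a Brownian motion time-changed by a speed measure which is a constant multiple of the
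stationary law \cite{im65}. Let $\bar\pi_n$ be the law of the first point of $n^{-1}\mathbb Z\cap[-n,n]$ visited by $Z$.
Time-change the same Brownian motion by the same multiple of $\bar\pi_n$, also taken in natural scale.
This gives an irreducible birth-death process on the grid with initial and stationary law $\bar\pi_n$.
The laws $\bar\pi_n$ converge weakly to the law of $Z_0$.
If non-zero speed measures converge vaguely to a non-zero limit, the corresponding time-changes of one Brownian motion
converge almost surely at each fixed positive time \cite[Lemma 3.12 of the arXiv version]{ehjt13}.
By stationarity we may assume that all $t_k>0$. So for large $n$ both approximations are within $\eps/2$,
and the first case, with tolerance $\eps/2$, completes the proof. \qed

\section{Conclusion}
\label{sec:conc}

With the time-step fixed, the estimators of \cite{ct20} determine two conditional moments as accurately as we wish.
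We have shown that these moments need not determine the equation, its stationary law, or its switching rates.
So the requirement $\dt\to0$ cannot be removed, for all smooth ergodic equations, by any correction based on these two functions.
Nor is it enough that $\dt$ be small compared with the slow time-scale of the data,
since in Theorem \ref{main} that scale is fixed and $\dt$ is arbitrarily small.

Our equations are specially constructed and depend on $\dt$. They have narrow wells, inside which the motion relaxes
faster than $\dt$. Thus they are multi-scale, like the problems left for later work in \cite{ct20}.
They do not contradict consistency for a fixed equation as $\dt\to0$, and we make no claim about generic equations.

The lower bound concerns only the two moments at one lag. It does not cover methods which also use
other lags, higher moments, the fluctuations of the estimators about their limits, or the number of visits to each bin.
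The last of these matters in practice. The visit counts distinguish the two processes in the proof of Corollary \ref{cor},
and they are what is discarded when every bin is cut to the same size $M$.
This supports the use of the stationary density in the fit, as proposed in \cite{clrb21}.

\appendix

\section{Bounds for the Flux and the Density}
\label{apA}

Here we prove Lemma \ref{lem:bounds}. The only property of $E$ that we use is $|E|\le\eta\sigma$.

\medskip\noindent{\bf Near the endpoints:}
We treat $u_1$; the other endpoint is symmetric. Put $b_1=r_1h_1>0$. By \eqref{Qgamma}, on the first edge
\[
b=b_1+O(\sigma),\qquad w-p_1b=b_1q_L(Q)\,\sigma+O(\eta\sigma).
\]
For $\sigma\le\sigma_0$ and small $\delta$ we have $0\le p_\delta-p_1\le k_L\sigma$, with equality on the right for $\sigma\le\delta$. Thus
\[
\omega=b_1\big[q_L(Q)\,\sigma-(p_\delta-p_1)\big]+O(\eta\sigma+\sigma^2).
\]
By (M3), for small $B$ the ratio $k_L/q_L(Q)$ lies in $[0.59,0.61]$ for all $Q\in\calQ$.
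Hence $k_L/(q_L(Q)-k_L)$ lies in $[1.4,1.6]$. For small $\sigma_0$ and $\eta$ this proves (a) where $\sigma\le\sigma_0$, and also
\begin{equation}
\label{exponent}
\frac43\le\frac{\sigma\,|b|\,p_\delta'}{\omega}\le\frac53\qquad\text{for }0<\sigma\le\delta .
\end{equation}

\medskip\noindent{\bf Away from the endpoints:}
Consider the graph of the slope of the polygon, completed by vertical segments at the interior nodes.
For $E=0$ the function $w(u)-p\,b(u)$ is affine on each horizontal or vertical segment of this graph.
By \eqref{rates} it is positive at all corners, so it is bounded below where $\sigma\ge\sigma_0/2$.
The graph of $p_\delta$ lies within $O(\delta)$ of the completed graph, and $E$ changes $\omega$ by $O(\eta)$.
After decreasing $\eta$, this proves (a).

\medskip\noindent{\bf The flux and the density:}
By (a) and the choice of $p_\delta$, the integral of $p_\delta'/\omega$ over $\{\sigma\ge\delta\}$ lies between two positive constants.
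The part outside the $2\delta$-neighborhoods of the nodes is $O(\delta\log(1/\delta))$.
Hence, before normalization, $J$ is comparable to a single number $J_*$ on $\{\sigma\ge\delta\}$,
and so is the mass of this set. By \eqref{exponent},
\[
cJ_*(\sigma/\delta)^{5/3}\le J\le CJ_*(\sigma/\delta)^{4/3},\qquad
\rho\le CJ_*\,\sigma^{1/3}\delta^{-4/3}\qquad\text{for }\sigma\le\delta .
\]
The total mass is therefore comparable to $J_*$, and after normalization $J_*\asymp1$.
This gives (b), and integration gives (c). \qed

\section{Bounds and Convergence for the Semigroup}
\label{apB}

Here we prove Lemma \ref{lem:semi}.

\medskip\noindent{\bf Part (a):}
Let $m(u)$ be the smaller of the masses of $[u_1,u]$ and $[u,u_N]$.
Since $J'=b\rho$, Lemma \ref{lem:bounds} gives $m\le CJ$ and $J\ge c\sigma^{5/3}$.
The integral in \eqref{green} can be taken from either endpoint, so
\begin{equation}
\label{Kbound}
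|(Kf)'|\le C\|f\|_\infty,\qquad
|(Kf)'|\le\frac{m^{1/2}}{J}\|f\|_{L^2(\rho)}\le C\sigma^{-5/6}\|f\|_{L^2(\rho)} .
\end{equation}
Thus $K$ is uniformly bounded from $L^2(\rho)$ to $C^{1/6}(I)$.

For $f\in C(I)$ of mean zero, $Kf$ is bounded, is $C^2$ in the interior, and satisfies $LKf=-f$.
It\^o's formula gives $P_tKf-Kf=-\int_0^tP_sf\,ds$, and this extends to all $f\in L^2(\rho)$ of mean zero.
So the self-adjoint generator is onto the functions of mean zero, hence injective on them, and $K=(-L)^{-1}$ there.
The spectral theorem now gives \eqref{calc} with $L$ in place of $Q$. Together with \eqref{Kbound}, this proves the H\"older bound.

For $f\in C(I)$, the function $u\mapsto\bE[f(U_t)\mid U_0=u]$ is continuous in the interior, so it equals the H\"older version.
It is then bounded by $C\|f\|_{L^2(\rho)}$. Hence every transition law has a density in $L^2(\rho)$,
and the equality extends to all $f\in L^2(\rho)$.

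\medskip\noindent{\bf Part (b):}
We first show that $\rho_n\to\rho$ weakly and $J_n\to J$ almost everywhere.
For fixed $\delta$ this follows from the definitions by dominated convergence.

Let $\delta_n\to0$. By Lemma \ref{lem:bounds}(c), every weak limit point of $\rho_n$ consists of masses $\pi_i$ at the nodes.
Within $2\delta_n$ of $u_i$ we have $V_n=(Q\gamma)_i+o(1)$.
Pass to the limit in \eqref{curve} along the subsequence, with $u$ inside the $i$-th edge.
Then $J_n(u)$ tends to a constant $J_i$, and
\[
J_i\,(1,p_i)=\sum_{j\le i}\pi_j(Q\gamma)_j,\qquad \sum_{j\le N}\pi_j(Q\gamma)_j=0 .
\]
Take differences and compare with \eqref{Qgamma}. Consecutive slopes are distinct, so
$J_i=\pi_ir_ih_i=\pi_{i+1}l_{i+1}h_i$. This is detailed balance.
Hence $\pi$ is the stationary law of $Q$, the $J_i$ are its fluxes, and the whole sequence converges.

Now let $f_n\to f$ in $C(I)$. By \eqref{green} and \eqref{Kbound}, $(K_nf_n)'\to(Kf)'$ almost everywhere and boundedly.
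With the normalization $\av{K_nf_n}=0$, this gives $K_nf_n\to Kf$ uniformly.
By iteration, $K_n\psi(K_n)f_n\to K\psi(K)f$ uniformly for every polynomial $\psi$.
The spectra of all these operators lie in a fixed interval $[0,C]$, and by \eqref{Kbound}
\[
\|K_n\psi(K_n)f_n\|_\infty\le C\sup_{[0,C]}|\psi|\;\|f_n\|_\infty
\]
for every continuous $\psi$, with a similar bound for the limit.
So the convergence extends to $\psi=\psi_{j,t}$, and \eqref{calc} completes the proof. \qed

\end{document}
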